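# Better Contrastive Examples Can Slow Down Every Efficient Active Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning with a teacher who adds a correctly labeled contrastive example to every answer. Wang, Singla and Chen introduced this protocol and observed that a greedy teacher can raise the cost of generalized binary search (GBS) from three examples to four. We ask whether a better learner can use the teacher's help without being harmed by more of it, and show that none can. There is a class of at most $n$ hypotheses on which every learner either makes polynomially poor use of some example, or is slowed polynomially when that example is replaced by a strictly more informative one. If examples are only added, up to $k$ in total, the unavoidable loss is $2^{\Theta(\sqrt{\log n\log k})}$ for $\log n\le k\le n^{c}$, where $c>0$ is a constant. The lower bounds apply to randomized learners with unlimited memory and computation. They come from a configuration of subspaces built on algebraic curves with many rational points. For GBS itself, we show that the largest slowdown in average cost caused by a teacher is $\Theta(\sqrt{n/\log n})$.

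## 1 Introduction

An active learner identifies an unknown hypothesis by choosing which labels to request. In the protocol of Wang et al. [2021], a teacher accompanies each requested label with a second labeled example, taken from a constrained set. Their greedy teacher picks the allowed example that eliminates the most hypotheses. In their experiments, this teacher becomes more useful as its constraint is relaxed.

Their Remark 2, however, gives a small class on which GBS needs three examples alone and four with the greedy teacher. They offer it as motivation for better teaching algorithms. It also raises a question about the learner. One that ignores the teacher when choosing queries cannot be misled, but it may waste valuable information. One that plans afresh from the current version space uses this information, but it may abandon a query that was about to succeed.

*Can a learner use whatever help it receives nearly optimally, and never do much worse when the help improves?*

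We show that it cannot. With $n$ bounding the number of hypotheses, our contributions are as follows.

**I.** We construct one class on which every learner fails in the following way. Some example leaves a version space that can be searched with $O(\log n)$ queries on average. Given instead an example that eliminates a superset of the same hypotheses, the learner needs $n^{\Omega(1)}$ rounds on average over the same targets. The teacher has only one allowed example, so the bound also holds for the optimal constrained teacher (Section 3.1).

**II.** If the original examples are kept and others are added, up to $k$ in total, every learner still loses a factor $2^{\Omega(\sqrt{\log n\log k})}$ with a greedy teacher. This exceeds every power of $\log n$ already at $k=\lceil\log n\rceil$ (Section 3.2).

**III.** We give a learner that matches this bound up to the constant in the exponent, provided the teacher also shows redundant examples. That proviso is necessary. With two allowed examples, the greedy teacher's tie-breaking rule decides whether the loss is $O(\log n)$ or $n^{\Omega(1)}$ (Section 4.1).

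**IV.** For plain GBS, we determine the largest average slowdown up to a constant factor (Section 4.2).

### 1.1 Related Work

**Contrastive examples.** Wang et al. [2021] also prove an $\Omega(\sqrt n)$ gap between the greedy and optimal teachers. Both of their negative results use a particular learner, GBS, and a particular target. Mansouri et al. [2025] study learners that know the rule producing the contrastive examples, and Alavi Razavi Ravari et al. [2026] study perturbed examples for half-spaces. Our learner is not told the constraint. We know of no earlier result showing that more informative examples must hurt every efficient active learner.

**Helpful data that hurts.** Seemingly helpful edits can make community detection harder for every algorithm [Moitra et al., 2016]. Closest to our question, Larsen et al. [2026] add correctly labeled points to a passive sample. They show that known optimal learners degrade, while empirical risk minimization loses at most a logarithmic factor. For i.i.d. samples, Bousquet et al. [2022] show that classification learners can be made monotone in the sample size. The losses we find for active learning are much larger and apply to every learner.

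**Techniques.** Our upper bound combines the charging analysis of greedy decision trees [Kosaraju et al., 1999; Dasgupta, 2004] with the fingerprint idea of Kleitman and Winston [1982]. The tight approximation ratio of GBS without a teacher is due to Li et al. [2020]. Our subspace configuration is dual to a family of planar sets, each with one large projection and many small ones. Such sets appear in the sums-differences problem [Katz and Tao, 1999], where Green and Ruzsa [2017] build examples by working modulo many primes. We use places of a function field in the role of primes. Using curves with many points to keep the field size constant is the idea behind the codes of Tsfasman et al. [1982].

## 2 Active Learning with Better Help: Problem Formulation

Let $\mathcal X$ be a finite set of instances and $\mathcal H$ a class of at most $n$ distinct functions $\mathcal X\to\{-1,+1\}$. Logarithms are to base two unless written $\ln$. When the target is $h$, an instance $x$ eliminates
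$$S_h(x)=\{h'\in\mathcal H: h'(x)\ne h(x)\}.$$
For $V\subseteq\mathcal H$, we write $\mathbb E_{h\in V}$ for the uniform average. We write $\mathrm{OPT}(V)$ for the least average depth of a decision tree that identifies the members of $V$ by label queries.

### 2.1 Interaction Protocol

Each round of the protocol of Wang et al. [2021] has three steps.

1. The learner queries an instance $x^q$ and receives its label.
2. The teacher shows an instance from a constrained set $\xi(x^q)$, with its label.
3. Inconsistent hypotheses leave the version space. The process stops if only the target remains.

We need only constant constraints $\xi\equiv M$, and call the nonempty set $M$ the **menu**. A **cell** of $M$ is a maximal set of hypotheses that agree on $M$. A learner $q$ may know $\mathcal H$ and a bound $k$ on the menu size, remember the whole interaction, and randomize. It is told neither the target nor the menu.

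A **greedy teacher** shows a menu instance that eliminates the most hypotheses among those surviving the query. Its tie-breaking may depend on the history, the menu and the menu's labels, but not otherwise on the target. Two rules will matter.

- The **terse** teacher prefers an instance with the largest $|S_h(x)|$.
- The **thorough** teacher prefers an instance that it has not yet shown.

For a fixed teacher, $T_q(h,M)$ denotes the expected number of rounds with target $h$ and menu $M$.

### 2.2 Efficiency and Monotonicity

A greedy teacher conveys all the information in a menu of size at most $k$ within $k$ rounds. This suggests $k+\mathrm{OPT}(V)$ as the benchmark for a cell $V$. Let $C,\lambda\ge1$.

**Definition 1 (Efficiency).** A learner is *$C$-efficient* if $\mathbb E_{h\in V}T_q(h,M)\le C\,(k+\mathrm{OPT}(V))$ for every menu $M$ with $|M|\le k$ and every cell $V$ of $M$.

**Definition 2 (Monotonicity).** A learner is *$\lambda$-monotone* if $T_q(h,M')\le\lambda\max\{k,T_q(h,M)\}$ for every $h$ and all menus $M\subseteq M'$ with $|M'|\le k$.

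**Remark 1.** Each property alone is easy to achieve. A learner that repeats one query for $k$ rounds, and then follows an optimal tree for its version space, is $1$-efficient. A learner that follows a fixed decision tree for $\mathcal H$ is $1$-monotone.

To measure both at once, define
$$T_q^+(h,M)=\max_{M'\supseteq M,\ |M'|\le k}T_q(h,M'),\qquad 
R_k(q,\mathcal H)=\max_{M,V}\ \frac{\mathbb E_{h\in V}T_q^+(h,M)}{k+\mathrm{OPT}(V)},$$
where $V$ ranges over the cells of menus $M$ with $|M|\le k$. The larger menu may depend on the target, as do the label-based constraints of Wang et al. [2021]. Directly from the definitions, a $C$-efficient, $\lambda$-monotone learner satisfies
$$R_k(q,\mathcal H)\le 2\lambda C. \tag{1}$$
Finally, let $R_k(n)=\sup_{|\mathcal H|\le n}\inf_q R_k(q,\mathcal H)$.

## 3 Lower Bounds for Arbitrary Active Learners

In both theorems of this section, the class is fixed before the learner is chosen. All proofs are in the appendices.

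### 3.1 Replacing an Example with a Better One

**Theorem 1.** *For every sufficiently large $n$, there is a class $\mathcal H$ with $|\mathcal H|\le n$ and the following property. For every learner $q$, there are an instance $x$, a cell $V$ of $\{x\}$, and instances $x_h$ with $S_h(x_h)\supseteq S_h(x)$ for all $h\in V$, such that*
$$\mathrm{OPT}(V)\le\log n+2\qquad\text{and}\qquad \mathbb E_{h\in V}\,T_q(h,\{x_h\})\ge n^{1/900}.$$
*For the terse teacher, the same bound holds with the menus $\{x,x_h\}$. Hence $R_2(n)\ge n^{\Omega(1)}$ for this teacher.*

Suppose a learner comes within a polylogarithmic factor of $\mathrm{OPT}(V)$ when shown $x$. Then it becomes polynomially slower when shown $x_h$, although $x_h$ eliminates everything that $x$ does.

### 3.2 Adding Examples

In Theorem 1, the better example hides the weaker one. A large loss remains even when the teacher shows its entire menu.

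**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $k$ with $\log n\le k\le n^c$. There is a class $\mathcal H$ with $|\mathcal H|\le n$ on which every learner $q$, with every greedy teacher, has*
$$R_k(q,\mathcal H)\ge 2^{c\sqrt{\log n\log k}}.$$
*The bound is witnessed by a cell $V$ with $\mathrm{OPT}(V)\le\log n+2$.*

By (1), a $C$-efficient, $\lambda$-monotone learner for this class has $\lambda C\ge2^{\Omega(\sqrt{\log n\log k})}$.

### 3.3 Outline of the Construction

The class is divided into $m$ blocks. Each block is easy to search once the learner knows that it contains the target. The weak examples leave a large version space concentrated on the target's block. The strong examples leave $m$ equally likely candidates, one in each block. They eliminate more hypotheses, but no longer indicate where to look.

The difficulty is that every example the teacher might use, for any target, is also available as a query. None of these queries may split the $m$ candidates well. We arrange that each separates only $O(\log m)$ candidates from the rest.

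Hypotheses and examples are linear functionals on subspaces, and a label records whether two functionals agree on their common domain. The following lemma supplies the subspaces. Dimensions are over $\mathbb F_2$ unless indicated.

**Lemma 1.** *Let $s\ge1$ and $2\le r\le2^s$ be integers. There are a field $E$ with $2^{440s}$ elements, distinct one-dimensional $E$-subspaces $U_1,\dots,U_r$ of $E^2$, and $\mathbb F_2$-subspaces $W_1,\dots,W_r$ of $E^2$ with the following properties. Writing $d(j,j')=\dim W_{j'}-\dim(U_j\cap W_{j'})$,*

*(a) $\dim(U_j\cap W_{j'})\ge s$ for all $j,j'$;*

*(b) $d(j,j')\le d(j,j)-2s$ whenever $j'\ne j$.*

Property (b) makes one block dominate after a weak example. Property (a), together with random rescaling of the $W_j$, makes every query unbalanced. The bound $\log|E|=O(s)$ is what makes Theorem 1 polynomial.

## 4 Upper Bounds from Greedy Active Learners

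GBS queries an instance that splits its current set of hypotheses as evenly as possible.

### 4.1 A Learner Matching the Bound for Added Examples

Fix a threshold $\theta\ge2k$ and an order on $\mathcal X$, which also breaks ties in GBS.

**Algorithm 1 (Interleaved GBS).**

1. Repeat a fixed query for $k$ rounds and record the teacher's examples.
2. For each set $J$ of at most $\log n/\log\theta$ recorded examples, start a thread with its own set $Y=\mathcal H$.
3. Give the threads turns in cyclic order. On its turn, a thread does the following.
   - Call an example *rare* if fewer than $|Y|/\theta$ members of $Y$ agree with its label. While $J$ contains a rare example, take the first one and restrict $Y$ to the hypotheses agreeing with it.
   - Ask the GBS query for $Y$, and restrict $Y$ to the hypotheses agreeing with the answer.

A thread does not use the answers obtained by other threads.

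**Theorem 3.** *With the thorough teacher, Algorithm 1 satisfies, on every class with $|\mathcal H|\le n$,*
$$R_k(q,\mathcal H)\le 1+\min\big\{2^k,\ (k+1)^{\log n/\log\theta}\big\}\cdot\max\{\theta/k,\,8\}\cdot\ln n.$$
*In particular, $\theta=2k\cdot2^{\sqrt{\log n\log(k+1)}}$ gives $R_k(q,\mathcal H)\le1+8\ln n\cdot4^{\sqrt{\log n\log(k+1)}}$.*

Theorems 2 and 3 together give, for the thorough teacher,
$$R_k(n)=2^{\Theta(\sqrt{\log n\log k})}\qquad(\log n\le k\le n^c).$$

**Remark 2.** Taking $k=2$ and $\theta=4$ gives $R_2(n)=O(\log n)$ for the thorough teacher, against $n^{\Omega(1)}$ for the terse one. Both are valid executions of the greedy algorithm of Wang et al. [2021]. An example that eliminates no remaining hypothesis can thus be worth a polynomial factor.

### 4.2 Plain GBS

We now return to the original comparison between GBS with a teacher and GBS alone.

**Theorem 4.** *Let $|\mathcal H|=n\ge2$. With any teacher, constraint and target, GBS finishes within $4\sqrt{n\cdot\mathrm{OPT}(\mathcal H)}$ rounds. A teacher therefore increases its average number of rounds by a factor of at most $4\sqrt{n/\log n}$.*

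*Conversely, for infinitely many $n$ there is a class on which GBS alone averages $O(\log n)$ queries, but averages $\Omega(\sqrt{n\log n})$ rounds when each target is given a suitable one-element menu.*

Applying the upper bound to $V$ after the first round shows that the exponent in Theorem 1 cannot exceed $1/2$.

## 5 Conclusion

No learner can both exploit contrastive examples efficiently and be safe from better ones. The loss is polynomial when a better example replaces a weaker one. It is $2^{\Theta(\sqrt{\log n\log k})}$, in the stated range, when all examples are shown.

We have not optimized the constants. The best exponent in Theorem 1 lies between $1/900$ and $1/2$. Our classes are algebraic, and we do not know whether such losses are unavoidable for low-dimensional linear classifiers.

## Appendix A: Proof of Lemma 1

For a divisor $G$ of a function field, let $\mathcal L(G)=\{f:\operatorname{div}(f)+G\ge0\}\cup\{0\}$. We use three published facts.

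- **(F1)** For every $i\ge1$, there is a function field with full constant field $\mathbb F_4$, genus at most $2^i$, and at least $2^i$ rational places [Garcia and Stichtenoth, 1996].
- **(F2)** In genus $g$, the space $\mathcal L(G)$ has dimension $\deg G+1-g$ over the constant field if $\deg G\ge2g-1$. It is zero if $\deg G<0$ (Riemann–Roch).
- **(F3)** A function field of genus $g$ over a finite field has a place of every degree at least $4g+3$ [Stichtenoth, 2009, Corollary 5.2.10].

**Sets.** Let $N=20s$. For independent uniform subsets $B,B'\subseteq[N]$, the size $|B\setminus B'|$ is binomial with mean $5s$. By Hoeffding's inequality, it is below $s$ with probability at most $e^{-1.6s}<4^{-s}$. A union bound gives sets $B_1,\dots,B_r\subseteq[N]$ with
$$|B_j\setminus B_{j'}|\ge s\qquad(j\ne j'). \tag{2}$$

**Functions.** Apply (F1) with the least $i$ such that $2^i\ge N+1$. This gives genus $g\le2N$ and distinct rational places $P_0,\dots,P_N$.

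Evaluation at $P_1,\dots,P_N$ maps $\mathcal L(5NP_0)$ to $\mathbb F_4^N$, with kernel $\mathcal L(5NP_0-P_1-\dots-P_N)$. Both divisors have degree at least $4N\ge2g-1$. By (F2), the kernel has codimension $N$ over $\mathbb F_4$, so the map is onto. Choose $a_j\in\mathcal L(5NP_0)$ with $a_j(P_b)=1$ for $b\in B_j$ and $a_j(P_b)=0$ for $b\in[N]\setminus B_j$.

For $B\subseteq[N]$, put
$$\mathcal L_B=\mathcal L\Big(4NP_0+\sum_{b\in B}P_b\Big),\qquad \mathcal L'=\mathcal L(9NP_0).$$
By (F2), $\dim_{\mathbb F_2}\mathcal L_B=2(4N+1-g+|B|)$.

Let $f\in\mathcal L_{B_{j'}}$. The product $a_jf$ has a pole of order at most $9N$ at $P_0$. Its other possible poles are simple and lie at the places $P_b$ with $b\in B_{j'}$. If $b\notin B_j$, the zero of $a_j$ cancels the pole. If $b\in B_j$, then $a_j$ is a unit at $P_b$, so $a_jf$ has a pole there exactly when $f$ does. Hence, for $f\in\mathcal L_{B_{j'}}$,
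$$a_jf\in\mathcal L'\iff f\in\mathcal L_{B_{j'}\setminus B_j}. \tag{3}$$

**Reduction to a finite field.** Since $11N\ge4g+3$, (F3) gives a place $Q$ of degree $11N$. Its residue field $E$ has $4^{11N}=2^{440s}$ elements.

All the functions above, including the products $a_jf$, lie in $\mathcal L(9NP_0+P_1+\dots+P_N)$. This divisor has degree $10N<\deg Q$ and does not involve $Q$. So evaluation at $Q$ is defined and injective on this space. Set
$$U_j=\{(z,a_j(Q)z):z\in E\},\qquad W_j=\{(f(Q),f'(Q)):f\in\mathcal L_{B_j},\ f'\in\mathcal L'\}.$$
The $a_j$ are distinct, so the lines $U_j$ are distinct.

By injectivity, a point $(f(Q),f'(Q))$ of $W_{j'}$ lies in $U_j$ exactly when $f'=a_jf$. Thus (3) gives $U_j\cap W_{j'}\cong\mathcal L_{B_{j'}\setminus B_j}$. This space has dimension at least $4N$, proving (a). Moreover,
$$d(j,j')=\dim\mathcal L'+2|B_j\cap B_{j'}|.$$
Therefore $d(j,j)-d(j,j')=2|B_j\setminus B_{j'}|$, and (2) proves (b). ∎

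## Appendix B: Proofs of Theorems 1 and 2

### B.1 A standard bound on decision trees

For $Y\subseteq\mathcal H$, let $b(Y)$ be the largest size of the smaller side when an instance splits $Y$. Let $\Gamma(Y)=|Y|\cdot\mathrm{OPT}(Y)$. Neither quantity increases when $Y$ is replaced by a subset.

**Lemma 2.** *If $|Y|\ge2$, then $\mathrm{OPT}(Y)\ge(|Y|-1)/(2b(Y))$. In particular, $|Y|^2\le4\,b(Y)\,\Gamma(Y)$.*

*Proof.* In any tree for $Y$, follow the path that answers each query with its majority label on $Y$. Each query diverts at most $b(Y)$ hypotheses from this path, and at most one hypothesis reaches its end. So at most $u\,b(Y)+1$ hypotheses have depth at most $u$. The $i$-th smallest depth is therefore at least $(i-1)/b(Y)$. Average over $i$. ∎

### B.2 The class

Fix integers $p,t\ge1$, and put
$$r=2^p,\qquad s=pt,\qquad m=r^t=2^s,\qquad A=443s.$$
Take the subspaces of Lemma 1. Let $Z=(E^2)^t$, and let $U_{i,j}$ be the copy of $U_j$ in the $i$-th factor. These lines span $Z$ because $r\ge2$. For each $\ell\in[r]^t$, define
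$$Z_\ell=\alpha_\ell\,(W_{\ell_1}\times\dots\times W_{\ell_t}),$$
where $\alpha_\ell\in E\setminus\{0\}$ is chosen below. Multiplication by $\alpha_\ell$ preserves every $U_{i,j}$, so it changes no intersection dimension. A *functional* means an $\mathbb F_2$-linear map to $\mathbb F_2$.

**Lemma 3.** *The scalars $\alpha_\ell$ can be chosen so that every nonzero functional on any $U_{i,j}$ vanishes on $U_{i,j}\cap Z_\ell$ for fewer than $A$ indices $\ell$.*

*Proof.* Choose the scalars independently and uniformly. Fix $i,j,\ell$ and a nonzero functional $\varphi$ on $U_{i,j}\cong U_j$. Let $Y=U_j\cap W_{\ell_i}$, so that $U_{i,j}\cap Z_\ell$ is a copy of $\alpha_\ell Y$.

Consider the linear map $\alpha\mapsto(y\mapsto\varphi(\alpha y))$ from $E$ to the dual of $Y$. For $y\ne0$ we have $Ey=U_j$, so some $\alpha$ has $\varphi(\alpha y)\neq0$. Hence the map is onto. By Lemma 1(a), its kernel has at most $|E|/m$ elements, including zero. So $\varphi$ vanishes on $\alpha_\ell Y$ with probability at most $1/m$.

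The probability that this happens for at least $A$ indices is at most $\binom mA m^{-A}\le1/A!\le2^{1-A}$. There are at most $tr|E|\le m|E|=2^{441s}$ choices of $(i,j,\varphi)$. Since $441s+1<A$, a union bound finishes the proof. ∎

Fix such scalars. The **hypotheses** are the pairs $(\ell,\psi)$, where $\psi$ is a functional on $Z_\ell$. Those with first coordinate $\ell$ form the *block* $H_\ell$. Thus
$$|\mathcal H|\le m|E|^{2t}\le2^{881st}. \tag{4}$$

There are two kinds of **instances**.

- *Local instances.* For each $\ell$, one instance is positive exactly on $H_\ell$. For each vector $w$ in a fixed basis of $Z_\ell$, another is positive exactly on $\{(\ell,\psi):\psi(w)=1\}$. These instances distinguish all hypotheses.
- *Agreement instances.* These are the pairs $(U,\varphi)$, where $U$ is $Z$ or one of the $U_{i,j}$, and $\varphi$ is a functional on $U$. The hypothesis $(\ell,\psi)$ labels $(U,\varphi)$ positive exactly when $\varphi=\psi$ on $U\cap Z_\ell$.

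For a functional $\omega$ on $Z$, define candidates
$$h_{\omega,\ell}=(\ell,\omega|_{Z_\ell}),\qquad D_\omega=\{h_{\omega,\ell}:\ell\in[r]^t\},$$
instances $x^\omega=(Z,\omega)$ and $x^\omega_{i,j}=(U_{i,j},\omega|_{U_{i,j}})$, and menus
$$M_{\omega,\ell}=\{x^\omega_{i,\ell_i}:i\in[t]\}\ \subseteq\ M_\omega=\{x^\omega_{i,j}:i\in[t],\,j\in[r]\}.$$
Every member of $D_\omega$ labels all of these instances positive. The hypotheses that label $x^\omega$ positive are exactly those in $D_\omega$.

### B.3 Weak examples leave an easy problem

**Lemma 4.** *Let $V$ be the all-positive cell of $M_{\omega,\ell}$.*

*(i) At most a $1/m$ fraction of $V$ lies outside $H_\ell$, and $\mathrm{OPT}(V)\le\log|\mathcal H|+2$.*

*(ii) If $\omega$ and $\ell$ are independent and uniform, then, conditioned on $M_{\omega,\ell}$, the hypothesis $h_{\omega,\ell}$ is uniform on $V\cap H_\ell$.*

*Proof.* (i) A hypothesis $(\ell',\psi)$ lies in $V$ exactly when $\psi$ agrees with $\omega$ on each of the spaces $U_{i,\ell_i}\cap Z_{\ell'}$. These lie in different factors, so their sum is direct. Hence
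$$|V\cap H_{\ell'}|=2^{\sum_i d(\ell_i,\ell'_i)}.$$
By Lemma 1(b), this is at most $m^{-2}|V\cap H_\ell|$ when $\ell'\ne\ell$. Summing over $\ell'$ proves the first claim.

To search $V$, query the block indicators, starting with that of $H_\ell$, and then read $\psi$ on a basis. Finding the block takes at most $1+m\cdot(1/m)=2$ queries on average. Reading $\psi$ takes at most $\log|\mathcal H|$.

(ii) Specifying the menu amounts to specifying $\ell$ and $\omega|_U$, where $U=\bigoplus_iU_{i,\ell_i}$. Both $U$ and $Z_\ell$ are products over the factors, so $U\cap Z_\ell=\bigoplus_i(U_{i,\ell_i}\cap Z_\ell)$. Thus $V\cap H_\ell$ consists of exactly those $\psi$ that agree with $\omega$ on $U\cap Z_\ell$. Each such $\psi$ combines with $\omega|_U$ into one functional on $U+Z_\ell$. Each of these has the same number of extensions to $Z$. ∎

### B.4 Strong examples leave a hard problem

**Lemma 5.** *Let $M'$ be $M_\omega$ or $\{x^\omega\}$. For every learner and every greedy teacher,*
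$$\mathbb E_{h\in D_\omega}T_q(h,M')\ge\frac{m-1}{2A}.$$

*Proof.* We first show that $b(D_\omega)\le A$. A local instance is positive on at most one member of $D_\omega$. For an agreement instance $(U,\varphi)$, let $\delta=\varphi-\omega|_U$. If $\delta=0$, the instance is positive on all of $D_\omega$. Otherwise $\delta$ is nonzero on some $U_{i,j}\subseteq U$. A positive label from $h_{\omega,\ell}$ then requires $\delta$ to vanish on $U_{i,j}\cap Z_\ell$. By Lemma 3, this happens for fewer than $A$ indices.

Now fix all random choices and let the target range over $D_\omega$. The menu and its labels are the same for all these targets. So the teacher's examples are determined by the queries and answers so far, and they eliminate no member of $D_\omega$. If the process stops for every target in $D_\omega$, it is therefore a decision tree for $D_\omega$ with one query per round, and Lemma 2 applies. Otherwise its average cost is infinite. Average over the random choices. ∎

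Draw $\omega$ and $\ell$ independently and uniformly, with either choice of $M'$. By Lemma 5, some value $M$ of $M_{\omega,\ell}$ satisfies
$$\mathbb E\big[T_q(h_{\omega,\ell},M')\ \big|\ M_{\omega,\ell}=M\big]\ge\frac{m-1}{2A}.$$
This value determines $\ell$. Let $V$ be its all-positive cell.

For $h\in V\cap H_\ell$, consider all $\omega$ with $M_{\omega,\ell}=M$ and $h_{\omega,\ell}=h$. Among their menus $M'$, let $M'_h$ maximize $T_q(h,M')$. For the other $h\in V$, let $M'_h=M$. Lemma 4 gives
$$\mathbb E_{h\in V}T_q(h,M'_h)\ge\Big(1-\frac1m\Big)\frac{m-1}{2A}\ge\frac{2^s}{3544\,s},\qquad \mathrm{OPT}(V)\le\log|\mathcal H|+2. \tag{5}$$

### B.5 Proof of Theorem 1

Take $t=1$ and $p=s=\lfloor(\log n)/881\rfloor$. Then $|\mathcal H|\le n$ by (4). Use $M'=\{x^\omega\}$, and write $M=\{x\}$ and $M'_h=\{x_h\}$. For large $n$, the lower bound in (5) is at least $n^{1/900}$.

For each $h\in V$, either $x_h=x$, or $x_h=x^\omega$ with $h\in D_\omega\subsetneq V$. The inclusion is strict because $|V\cap H_\ell|\ge m^2$. In the second case, $S_h(x_h)\supsetneq S_h(x)$.

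Given the menu $\{x,x_h\}$, the terse teacher therefore shows $x_h$ in every round. The interaction is the same as with the menu $\{x_h\}$. ∎

### B.6 Proof of Theorem 2

Let $c=10^{-6}$ and $\Lambda=\sqrt{\log n\log k}$. Take
$$p=\Big\lfloor\tfrac12\log k\Big\rfloor,\qquad t=\Big\lfloor\sqrt{\log n/(881p)}\Big\rfloor.$$
For large $n$, we have $p\ge\frac14\log k\ge1$ and $t\ge1$. By (4), $|\mathcal H|\le2^{881pt^2}\le n$. Also,
$$|M_\omega|=tr\le\sqrt{\log n}\cdot\sqrt k\le k,\qquad s=pt\ge\tfrac12\sqrt{p\log n/881}\ge\Lambda/120.$$

Use $M'=M_\omega$. Each $M'_h$ contains $M$ and has size at most $k$, so $T_q(h,M'_h)\le T_q^+(h,M)$. We have $s\le\log n\le k$ and $k+\mathrm{OPT}(V)\le3k$. The assumption $k\le n^c$ gives $\log k\le\Lambda/1000$. For large $n$, (5) now yields
$$R_k(q,\mathcal H)\ge\frac{2^{\Lambda/120}}{3544k\cdot3k}\ge\frac{2^{\Lambda/120}}{k^3}\ge2^{\Lambda/200}\ge 2^{c\Lambda}.\qquad∎$$

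## Appendix C: Proof of Theorem 3

Fix a menu $M$ with $|M|\le k$ and a cell $V$. Consider the thread with $J=M$, which Algorithm 1 need not run, and call it the *reference thread*. For a target $h\in V$, let $\tau(h)$ be the number of queries it makes until $Y\cap V=\{h\}$.

**Step 1: the reference thread is fast on average.** All targets in $V$ give $M$ the same labels, and restricting by an example of $M$ removes no member of $V$. So the queries of the reference thread form a decision tree for $V$. Let $Y_v$ be the thread's set at an internal node $v$. The targets reaching $v$ are exactly those in $Y'_v=Y_v\cap V$, and $|Y_v'|\ge2$. Therefore
$$\sum_{h\in V}\tau(h)=\sum_v|Y'_v|.$$

Put $\beta_v=b(Y_v)/|Y_v|$. The query at $v$ multiplies $|Y|$ by at most $1-\beta_v\le e^{-\beta_v}$. Hence $\sum\beta_v\le\ln n$ along every path.

Let $\delta(h)$ be the depth of $h$ in an optimal tree for $V$. We claim that
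$$|Y'_v|\le\beta_v\sum_{h\in Y'_v}\big(\theta+8\delta(h)\big). \tag{6}$$
This is immediate if $\beta_v\ge1/\theta$.

Suppose instead that $\beta_v<1/\theta$. No example of $M$ is rare at $v$, so each agrees with at least $|Y_v|/\theta>b(Y_v)$ members of $Y_v$. Its disagreeing side must then be the smaller side, of size less than $|Y_v|/\theta$. Thus $|Y_v\setminus V|\le k|Y_v|/\theta\le|Y_v|/2$, and so $|Y_v|\le2|Y_v'|$. By Lemma 2,
$$|Y'_v|^2\le4\,b(Y_v)\,\Gamma(Y'_v)\le8\beta_v|Y'_v|\sum_{h\in Y'_v}\delta(h).$$
This proves (6). Summing (6) over $v$ and exchanging the sums gives
$$\mathbb E_{h\in V}\,\tau(h)\le\big(\theta+8\,\mathrm{OPT}(V)\big)\ln n. \tag{7}$$

**Step 2: a small thread reproduces the reference thread.** Fix $h\in V$. Let $J_h\subseteq M$ be the examples that the reference thread applies as rare. Each application divides $|Y|$ by more than $\theta$, and $Y$ always contains $h$. So $|J_h|\le\log n/\log\theta$.

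On target $h$, the thread for $J_h$ makes the same moves as the reference thread, by induction on the moves. Whenever $M$ contains a rare example, its first one belongs to $J_h$ and is also the first rare example of $J_h$. Whenever $M$ contains none, neither does $J_h$.

**Step 3: larger menus.** Let $M'\supseteq M$ with $|M'|\le k$. An instance already shown eliminates nothing further. So the thorough teacher shows a new instance in each round until it has shown all of $M'$.

Unless the process has already stopped, after $k$ rounds the version space lies in $V$ and Algorithm 1 starts the thread for $J_h$. The version space also lies in that thread's set $Y$. The process therefore stops by the time this thread has made $\tau(h)$ queries.

The number of threads is at most $K=\min\{2^k,(k+1)^{\log n/\log\theta}\}$. Hence $T_q^+(h,M)\le k+K\tau(h)$. Average over $h$, apply (7), and divide by $k+\mathrm{OPT}(V)$. ∎

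## Appendix D: Proof of Theorem 4

**Upper bound.** Write $\Gamma=\Gamma(\mathcal H)$. Suppose a round takes the version space from $Y$, with $|Y|\ge2$, to $Y'$. Whatever the teacher shows, $|Y'|\le|Y|-b(Y)$. By Lemma 2,
$$\frac1{|Y'|}-\frac1{|Y|}\ge\frac{b(Y)}{|Y|^2}\ge\frac1{4\Gamma}.$$
After $\lceil2\sqrt\Gamma\rceil$ rounds, at most $2\sqrt\Gamma$ hypotheses remain. Each later round removes at least one, so the total is at most $4\sqrt\Gamma$ rounds. The bound on the slowdown follows because GBS alone averages at least $\mathrm{OPT}(\mathcal H)$ queries, and $\mathrm{OPT}(\mathcal H)\ge\log n$.

**Lower bound.** Let $p$ be large and $m=\lfloor\sqrt{p2^p}\rfloor$. Take $\mathcal H=\{0,1\}^p\cup D$, where $D$ consists of $m$ further hypotheses. There are three kinds of instances.

- Coordinate $i$ is positive exactly on the cube points $u$ with $u_i=1$.
- For each pair in $D$, one instance is positive exactly on that pair.
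- For each cube point $u$, the instance $x_u$ is positive exactly on $D\cup\{u\}$.

First consider GBS alone. Suppose its version space is $D$ together with a subcube of size greater than $2(m+1)$. A free coordinate splits off half the subcube, while every other instance splits off at most $m+1$ hypotheses. So GBS queries a free coordinate. After a positive answer, only a subcube remains and every later query halves it, for $p$ queries in total.

At most $3m+2$ targets receive no positive answer during this phase, and each costs at most $p+3m+2$ queries. The average cost is therefore at most $p+(3m+2)^2/2^p=O(p)$.

Now give each cube target $u$ the menu $\{x_u\}$, and give the targets in $D$ arbitrary one-element menus. The first query is a coordinate. For half the cube targets its answer is negative, and the version space after the first round is $D\cup\{u\}$.

As long as at least three members of $D$ remain, a pair of them splits off two hypotheses, while every other instance splits off at most one. So GBS removes two hypotheses per round, and the teacher's repeated example removes none. These targets need at least $m/2-1$ rounds. Since $n=2^p+m$, the average over $\mathcal H$ is $\Omega(m)=\Omega(\sqrt{n\log n})$. ∎
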